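# COMB: Collinear Minibatches and Sharp Exponents for Fixed-Budget Point Selection in Linearized PINNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Point selection methods for Physics-Informed Neural Networks (PINNs) hold $k$ training points at a time and replace them over many rounds. We determine how well this can work in the linearized, or Neural Tangent Kernel (NTK), regime when the model contains the exact solution.

Consider the NTK of a two-layer $\mathrm{ReLU}^q$ network applied to smooth linear elliptic, inverse source or advection problems. For every fixed $k$, we find the exponent $\beta(k)$ such that the best worst-case population loss after $T$ rounds is $T^{-\beta(k)}$ up to logarithms. The lower bound holds for all adaptive rules, including those that know the solution. The upper bound is attained by COMB, which trains on tight collinear clusters and widens them over time. In the elliptic case, $q$ points at a time match the best single batch of $T$ points up to logarithms, whereas well-separated batches of fixed size cannot beat $T^{-1}$.

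For powers of $1-\Delta$ on the sphere and the tanh NTK of any fixed depth, we show that $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ points at a time reach loss $\varepsilon$ in polylogarithmically many rounds. These rates count rounds, each of which is one $k\times k$ linear solve, and not gradient steps.

## 1 Introduction

A PINN is trained on points of several types: PDE collocation points, initial or boundary points, and experimental points (Raissi et al., 2019). Large training sets are expensive, so it is common to keep a small set and reselect it during training (Wu et al., 2023). Lau et al. (2024) posed the problem of selecting all types jointly under a fixed budget. Their algorithm, PINNACLE, uses the NTK on an augmented input space to choose both the locations and the proportions of the points.

This leaves the basic questions open. What accuracy can a budget of $k$ points reach? How should the budget be divided among the types? Should a batch be diverse, as Lau et al. ask after comparing their two variants? For general linear systems, training on one random equation at a time gives loss $O(1/T)$, which is optimal in the worst case (Dereziński & Dong, 2026). The faster rates known for greedy kernel collocation require keeping every selected point (Wenzel et al., 2022).

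We answer these questions in the linearized regime. Our contributions are the following:

- We prove lower bounds for every selection rule on elliptic, inverse source and advection problems with $\mathrm{ReLU}^q$ NTKs. Separated batches, and independent batches with bounded densities, cannot beat exponent $1$ (Sec. 4).
- We give a condition on a single round, valid for any NTK, that yields a fast training schedule (Sec. 5.1).
- We introduce COMB, which matches the lower bounds up to logarithms for every fixed $k$ (Sec. 5.2). For elliptic and inverse source problems, it does so for each point type separately.
- On the sphere, we extend the method to all dot-product NTKs, including deep tanh networks, with a nearly logarithmic budget (Sec. 5.3).

Related works are discussed in Appendix A.

## 2 Background

**Augmented space.** Following Lau et al. (2024), training points belong to a disjoint union $\mathcal Z=\bigsqcup_r\mathcal X_r$ over finitely many types. The labels $\mathrm p,\mathrm b,\mathrm s$ denote PDE, initial/boundary and experimental points. Each $\mathcal X_r$ is a compact smooth submanifold of Euclidean space, possibly with boundary, of dimension $d_r\ge1$. We write $\mu$ for the volume measure on $\mathcal Z$.

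**Linearized PINNs.** Parameters lie in a Hilbert space, and some $\theta^*$ solves the problem exactly. With $e=\theta-\theta^*$ and parameter gradient $\phi(z)$, the residual and the NTK are
$$R_e(z)=\langle\phi(z),e\rangle,\qquad \Theta(z,z')=\langle\phi(z),\phi(z')\rangle .$$
The population loss is
$$\mathcal L(e)=\int R_e^2\,d\mu=\langle e,\Sigma e\rangle,\qquad \Sigma=\int\phi\otimes\phi\,d\mu .$$
For a batch $Z=(z_i)$, let $G_Z=\sum_i\phi(z_i)\otimes\phi(z_i)$, and let $P_Z$ be the orthogonal projection onto its range. Unless stated otherwise, constants in $\lesssim$ depend only on the model, the PDE and $k$.

## 3 Point Selection Problem Setup

**Rounds.** A *round* selects a batch $Z$ of at most $k$ points, of any types, and updates
$$e\leftarrow(I-A)e,\qquad 0\preceq A\preceq P_Z. \tag{1}$$
This includes a damped or undamped Gauss–Newton step. It also includes any number of gradient steps on a weighted batch loss, with step sizes at most the inverse of its largest curvature. Points retained from earlier rounds count towards $k$.

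A *rule* runs a bounded number of rounds. It may be randomized and adaptive, and it may know $e$. We study
$$\mathcal L^*(k,T)=\inf_{\text{rules with at most }T\text{ rounds}}\ \sup_{\|e_0\|\le1}\mathbb E\,\mathcal L(e_{\rm final}).$$

Our upper bounds use only *standard rounds*, which have a training time $\tau>0$. These are gradient flow, $A=I-e^{-\tau G_Z}$, or the damped Gauss–Newton step $A=\tau G_Z(I+\tau G_Z)^{-1}$. The latter costs $k$ gradients and one $k\times k$ solve. Both satisfy, for every nonzero complex vector $c$,
$$\frac{|\sum_ic_iR_e(z_i)|^2}{\|\sum_ic_i\phi(z_i)\|^2+|c|^2/\tau}\ \le\ \langle e,Ae\rangle\ \le\ \tau\sum_iR_e(z_i)^2. \tag{2}$$
Indeed, $x/(1+x)\le1-e^{-x}\le x$. The Gauss–Newton quadratic form equals $R_e(Z)^\top(\Theta(Z,Z)+I/\tau)^{-1}R_e(Z)$, and Cauchy–Schwarz gives the left inequality.

**Assumption 1 (Smoothness and solvability).** For each type there are a non-integer $\sigma_r>0$ and a real $s_r\ge\lceil\sigma_r\rceil$ such that:

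- (a) $\|R_e\|_{C^{\sigma_r}(\mathcal X_r)}\lesssim\|e\|$ for all $e$.
- (b) Every $g\in\prod_rH^{s_r}(\mathcal X_r)$ equals $R_v$ for some $v$ with $\|v\|\lesssim\sum_r\|g\|_{H^{s_r}(\mathcal X_r)}$.

The problem has *no derivative loss* if, in addition, $s_r=\sigma_r+d_r/2$ and $\|R_e\|_{H^{s_r}(\mathcal X_r)}\lesssim\|e\|$ for all $r$. Our results are expressed through the exponents
$$a_r=1-\frac{\min(k-1,\sigma_r)}{s_r}\in(0,1]. \tag{3}$$

**Examples.** Take the infinite-width NTK of a two-layer $\mathrm{ReLU}^q$ network in dimension $d\ge2$. Put $\sigma=q-\frac12$ and $m=\sigma+\frac d2$. All domains and coefficients below are smooth. Appendix B verifies Assumption 1 in three cases.

1. *Elliptic problems* ($q\ge3$). A uniquely solvable second-order elliptic Dirichlet problem has no derivative loss, with $(\sigma_{\rm p},s_{\rm p})=(\sigma-2,m-2)$ and $(\sigma_{\rm b},s_{\rm b})=(\sigma,m-\frac12)$.
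2. *Inverse source problems* ($q\ge3$). We observe $u$ and impose $\mathcal Nu=f$, where $\mathcal N$ has order at most two and the unknown $f$ is a $\mathrm{ReLU}^{q-2}$ network. There is no derivative loss, with $(\sigma_{\rm s},s_{\rm s})=(\sigma,m)$ and $(\sigma_{\rm p},s_{\rm p})=(\sigma-2,m-2)$.
3. *Advection* ($q\ge2$). The initial value problem for $\partial_t+V\cdot\nabla_x+V_0$ on $\mathbb T^{d-1}\times[0,1]$, with periodic input features, has $(\sigma_{\rm p},s_{\rm p})=(\sigma-1,m)$ and $(\sigma_{\rm b},s_{\rm b})=(\sigma,m)$.

## 4 Limits of Point Selection in the Augmented Space

### 4.1 Training dynamics

Both our upper and lower bounds start from the following version of the classical loss bound for least-mean-squares updates (Cesa-Bianchi et al., 1996; Hassibi et al., 1996).

**Lemma 1.** *For any rounds $e_{i+1}=(I-A_i)e_i$ and any vector $w$,*
$$\|e_n-w\|^2+\sum_{i<n}\langle e_i-w,A_i(e_i-w)\rangle\le\|e_0-w\|^2+\sum_{i<n}\langle w,A_iw\rangle .$$

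*Proof.* Put $u=e_i-w$ and $A=A_i$. Then $e_{i+1}-w=(I-A)u-Aw$, whose squared norm is
$$\langle u,(I-A)u\rangle+\langle w,Aw\rangle-\langle u+w,A(I-A)(u+w)\rangle .$$
Since $A(I-A)\succeq0$, we may drop the last term and sum over $i$. ∎

With $w=e_0$, the lemma says that an error barely moves if every batch captures only a small part of it.

### 4.2 Lower bounds

In the next two theorems, $k$ is fixed and $T\ge2$. Either the problem has no derivative loss and $r$ is any type, or it is the advection problem and $r=\mathrm p$.

**Theorem 1 (All rules).** *Suppose that, for every $\|e_0\|\le1$, the expected number of rounds containing a point of type $r$ is at most $T$. Then*
$$\sup_{\|e_0\|\le1}\mathbb E\,\mathcal L(e_{\rm final})\gtrsim T^{-1/a_r}.$$

**Theorem 2 (Diverse batches and training time).** *The worst-case expected loss is at least a positive constant times:*

- *(a) $1/T$, for $T$ rounds in which the type-$r$ points of each batch are separated by a fixed positive distance;*
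- *(b) $1/(T\log^{k-1}T)$, if $d_r\ge2$, for $T$ rounds in which the points of each batch are independent given the past, with uniformly bounded $\mu$-densities;*
- *(c) $1/T$, for any number of standard rounds with total training time at most $T$.*

*The constants may depend on the separation or the density bound.*

Both theorems are proven in Appendix D. Part (c) explains why we count rounds: the gains below come from combining point selection with a small linear solve.

## 5 Proposed Method

### 5.1 From one round to a training schedule

For $\lambda>0$, define
$$K_\lambda(e)=\min_w\Big\{\|e-w\|^2+\frac{\mathcal L(w)}\lambda\Big\}=\langle e,\Sigma(\Sigma+\lambda)^{-1}e\rangle .$$
This quantity weights all NTK eigenfunctions with eigenvalue above $\lambda$ about equally. For $\kappa\ge1$, we call a random round $A$, drawn independently of $e$, a *$(W,\kappa)$-probe at level $\lambda$* if
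$$\kappa^{-1}K_\lambda(e)\ \le\ W\,\mathbb E\langle e,Ae\rangle\ \le\ \kappa\,\mathcal L(e)/\lambda\qquad\text{for all }e. \tag{4}$$

A probe at a small level removes fine-scale error, but its updates also create coarse-scale error. We therefore visit the levels in increasing order, so that each stage repairs the previous one.

**Proposition 1.** *Let $\varepsilon=\lambda_0<\dots<\lambda_J=1$, and suppose that there is a $(W_j,\kappa)$-probe at level $\lambda_j$ for $1\le j\le J$. Put $n_j=\lceil W_j\lambda_j/\lambda_{j-1}\rceil$. In stage $j$, apply a number of independent copies of that probe, drawn uniformly from $\{0,\dots,n_j-1\}$. Then*
$$\mathbb E\,\mathcal L(e_{\rm final})\le(1+\|\Sigma\|)(4\kappa^2)^J\varepsilon\|e_0\|^2 .$$

*Proof.* Condition on the error $e$ at the start of stage $j$, and let $w$ attain $K_{\lambda_{j-1}}(e)$. Consider $n_j$ rounds from $e$. Lemma 1 and the bound $\langle x+y,A(x+y)\rangle\le2\langle x,Ax\rangle+2\langle y,Ay\rangle$ give
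$$\sum_{i<n_j}\langle e_i,A_ie_i\rangle\le2\|e-w\|^2+4\sum_{i<n_j}\langle w,A_iw\rangle .$$
Since $A_i$ is independent of $e_i$, we can apply (4) on both sides. The output $e'$ of the stage satisfies
$$\mathbb EK_{\lambda_j}(e')\le\frac{2\kappa W_j}{n_j}\|e-w\|^2+\frac{4\kappa^2}{\lambda_j}\mathcal L(w)\le4\kappa^2\frac{\lambda_{j-1}}{\lambda_j}K_{\lambda_{j-1}}(e).$$
Iterate this bound, and use $K_\varepsilon(e_0)\le\|e_0\|^2$ and $\mathcal L\le(1+\|\Sigma\|)K_1$. ∎

### 5.2 COMB algorithm

For each type, fix finitely many smooth embeddings $\Psi:[0,1]^{d_r}\to\mathcal X_r$, called charts, whose images have relative interiors covering $\mathcal X_r$. Put
$$n_r=\min(k-1,\lceil\sigma_r\rceil),\qquad \nu_r=\min(k-1,\sigma_r),\qquad a=\min_ra_r .$$

> **Algorithm 1: COMB (COllinear MiniBatches)**
>
> **Input:** accuracy $\varepsilon$. Set $\lambda_0=\varepsilon$.
>
> For $j=1,2,\dots$, ending with the first stage in which $\lambda_j=1$:
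>
> 1. Set $\lambda_j=\min(1,\,2^{(1+a)^{j-1}}\varepsilon)$ and $W_j=\sum_r\lambda_j^{-a_r}$.
> 2. Draw the number of rounds as in Proposition 1. In each round:
>    - Draw a type $r$ with probability $\lambda_j^{-a_r}/W_j$, and set $h=\lambda_j^{1/(2s_r)}$.
>    - Draw a chart $\Psi$, a point $x$ of its cube and a vector $|y|\le h$, uniformly and independently.
>    - Select the points $\Psi(x+iy)$, $0\le i\le n_r$, for which $x+iy$ lies in the cube.
>    - Perform a standard round with $\tau=h^{-2\nu_r}$.

**Theorem 3 (Convergence of COMB).** *Under Assumption 1, for fixed $k$ and $0<\varepsilon\le1/3$, COMB achieves*
$$\mathbb E\,\mathcal L(e_{\rm final})\le C\varepsilon\log^C(1/\varepsilon)\,\|e_0\|^2 .$$
*It uses $O(\varepsilon^{-a_r})$ rounds of each type $r$ in expectation, and always $O(\varepsilon^{-\max_ra_r})$ rounds in total.*

Theorem 3 is proven in Appendix C.

### 5.3 Arbitrary activations on the sphere

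Assumption 1(b) fails for smooth activations such as tanh, but Proposition 1 still applies. Let $\mathcal Z=\mathbb S^d$, $d\ge2$, with the uniform probability measure. Take the operator $(1-\Delta)^\gamma$ for an integer $\gamma\ge0$, and a network NTK of the form
$$\sum_{n\ge0}b_n(x\cdot x')^n,\qquad b_n\ge0 .$$
Infinite-width fully connected networks have this form for any depth and activation for which the NTK is defined (Daniely et al., 2016; Jacot et al., 2018).

Let $\xi_\ell$ be its eigenvalue on the $N_\ell$ spherical harmonics of degree $\ell$. Then $\Theta$ has eigenvalues $\rho_\ell=g_\ell\xi_\ell$, where $g_\ell=(1+\ell(\ell+d-1))^{2\gamma}$. We assume that the trace is finite and normalize $\sum_\ell N_\ell\rho_\ell=1$. Define
$$D(\varepsilon)=\sum_\ell N_\ell\min(1,\rho_\ell/\varepsilon),\qquad\Gamma(\varepsilon)=\max\big(\{1\}\cup\{g_\ell:\rho_\ell>\varepsilon\}\big).$$
Here $D$ is the effective dimension, and $\Gamma=1$ when $\gamma=0$.

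**Theorem 4 (Nearly logarithmic budgets).** *In this setting, let $0<\varepsilon\le1/3$ and $\Lambda=\log(1/\varepsilon)$.*

- *(a) For $\eta\in(0,1)$ there is $C=C(d,\gamma,\eta)$ such that a rule with $k\le C\Lambda\log(2\Lambda)$ reaches expected loss $C\varepsilon^{1-\eta}\|e_0\|^2$ in at most $C\Lambda^C\Gamma(\varepsilon)D(\varepsilon)$ standard rounds.*
- *(b) For the tanh NTK of any fixed depth, a budget $O(\Lambda\log(2\Lambda))$ reaches expected loss $\varepsilon\|e_0\|^2$ in $O(\Lambda^{C})$ rounds. The constants depend on $d$, $\gamma$ and the network.*
- *(c) Suppose that $e^{-c_2(\ell+1)}\le\rho_\ell\le e^{-c_1\ell}$ for all $\ell$, with $c_1,c_2>0$. There is $c>0$ such that, for small $\varepsilon$, every rule with $k\le c\Lambda$ needs at least $\varepsilon^{-c}$ rounds to reach worst-case expected loss $\varepsilon$.*

Theorem 4 is proven in Appendix E. In the setting of (c), the effective dimension is of order $\Lambda^d$. The budget needed for polylogarithmically many rounds is nevertheless $\Lambda^{1+o(1)}$ in every dimension.

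## 6 Results and Discussion

Combining Theorems 1 and 3 gives our main result.

**Corollary 1 (Minimax exponent).** *For every problem with no derivative loss, and for the advection problem, every fixed $k$ and all $T\ge2$ satisfy*
$$T^{-\beta(k)}\lesssim\mathcal L^*(k,T)\lesssim T^{-\beta(k)}\log^CT,\qquad\beta(k)=\min_r\frac{s_r}{s_r-\min(k-1,\sigma_r)} .$$

For advection, the minimum is attained at $r=\mathrm p$, so Theorem 1 applies. The following table lists the exponents for $d=2$ and $q=4$.

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| Elliptic: $\beta(k)$ | $1$ | $4/3$ | $2$ | $5/2$ |
| Elliptic: $a_{\rm p}$ | $1$ | $3/5$ | $2/5$ | $2/5$ |
| Elliptic: $a_{\rm b}$ | $1$ | $3/4$ | $1/2$ | $\le1/4$ |
| Advection: $\beta(k)$ | $1$ | $9/7$ | $9/5$ | $9/4$ |

**Elliptic problems need only a constant budget.** The exponent reaches $2(m-2)/d$ exactly when
$$k\ge1+(\sigma-2)\frac{m-1/2}{m-2}.$$
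This holds for $k=q$ in every dimension, and for $k=2$ when $q=3$. No rule using $T$ points in total has a better exponent, whatever its batch size (Remark 1 in Appendix D).

**The best proportions depend on the budget.** Without derivative loss, $\varepsilon^{-a_r}$ rounds of type $r$ are necessary and sufficient for loss $\varepsilon$, up to logarithms. In the table, boundary points are the bottleneck for $k=2,3$, and PDE points are the bottleneck for $k\ge4$.

**Advection pays a price for every fixed budget.** Its exponent stops at $2m/(d+2)$. One batch of $T$ quasi-uniform points trained to convergence attains the larger exponent $2(m-1)/d$, by the sampling inequality of Arcangéli et al. (2007).

**Clustering is necessary.** We have $\beta(k)>1$ for all $k\ge2$, so the diverse batches of Theorem 2 are polynomially suboptimal. COMB chooses its points without looking at the residual. Adaptivity therefore cannot improve the worst-case exponent, although it may help on particular solutions.

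## 7 Conclusion

We have determined the minimax exponent of fixed-budget point selection for three classes of linearized PINNs, and shown that a nearly logarithmic budget suffices for deep tanh NTKs on the sphere.

The results assume a fixed NTK, exact data and exact arithmetic, and their constants depend on the dimension. Theorem 3 applies to other equations satisfying Assumption 1, but we do not claim that it is sharp for them. Theorem 1 applies to linearized PINNACLE with a fixed total budget and updates of the form (1). Theorem 2(a,b) applies to it only when its batches meet the stated conditions.

## Appendix A: Related Works

Rates for growing sets of interior and boundary points are known for greedy kernel collocation (Wenzel et al., 2022; Haasdonk et al., 2026) and for optimal recovery (Bonito et al., 2024). These methods fit all their points together.

Our standard Gauss–Newton rounds are regularized block Kaczmarz steps. Analyses based on random sketches or volume sampling show that a batch of size $k$ removes the effect of about $k$ leading eigenvalues (Dereziński & Rebrova, 2024; Goldshlager et al., 2026). Condition (4) equalizes all eigenvalues above $\lambda$, and their number can be far larger than $k$.

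The use of local differences to undo the smoothing of a kernel is classical (Dyn et al., 1986). It is closely related to multilevel preconditioning and randomized subspace correction (Bramble et al., 1990; Griebel & Oswald, 2012; Schäfer et al., 2021), from which the saturated elliptic rate might be expected. To our knowledge, the exponent for each $k$, the lower bounds for adaptive rules, and the results for advection and smooth activations are new.

Proposition 1 needs neither nested grids nor an equivalence with a Sobolev norm. Its increasing levels resemble recursive regularization (Allen-Zhu, 2018), but here the batch distribution changes between stages and no past iterate is stored.

## Appendix B: Verification of the Examples

Write $\tilde x=(x,1)$, and let
$$\mathsf K_j(x,x')=\int_{\mathbb S^d}(\omega\cdot\tilde x)_+^j(\omega\cdot\tilde x')_+^j\,d\omega .$$
On a bounded smooth domain, its reproducing kernel Hilbert space (RKHS) is $H^{j+(d+1)/2}$, with equivalent norms (Liu et al., 2025, Theorem 2.5).

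The two-layer NTK with Gaussian initialization is a positive combination of $\mathsf K_q$ and $(\tilde x\cdot\tilde x')\mathsf K_{q-1}$. Its RKHS is therefore $H^{m+1}+\sum_i\tilde x_iH^m=H^m$. Thus the map $e\mapsto u_e$ from parameter error to output error is bounded onto $H^m$ and has a bounded right inverse. For periodic inputs, apply this on a ball containing the embedded cylinder and use the trace theorem. In all cases, Assumption 1(a) follows from $H^m\subset C^\sigma$.

In Example 1, $u\mapsto(\mathcal Nu,u|_\partial)$ is an isomorphism from $H^m$ onto $H^{m-2}\times H^{m-1/2}$ (Lions & Magenes, 1972). In Example 2, $(u,f)\mapsto(u,\mathcal Nu-f)$ is an isomorphism of $H^m\times H^{m-2}$.

In Example 3, characteristic coordinates and an integrating factor reduce the operator to $\partial_t$. This multiplies residuals by a smooth positive function. It preserves the projections $P_Z$ and changes the relevant norms only by constant factors. Data $(f,g)\in H^m\times H^m$ are then produced by $u=g+\int_0^tf\in H^m$, which proves Assumption 1(b).

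## Appendix C: Proof of Theorem 3

Let $Q$ be the unit cube and $\Delta_y^n$ the $n$th forward difference with step $y$. For $y$ uniform in the ball of radius $h$, define
$$\omega_n(f,h)^2=\mathbb E_y\int_{\{x:\,x,\,x+ny\in Q\}}|\Delta^n_yf(x)|^2dx .$$
We use the equivalence of the K-functional with the modulus of smoothness (Johnen & Scherer, 1977), and of that modulus with its averaged form (DeVore & Popov, 1988). For $n\ge1$, $0<h\le1$ and $f\in L^2(Q)$, these give $g_0\in H^n(Q)$ with
$$\|f-g_0\|_{L^2}+h^n\|g_0\|_{H^n}\lesssim h^n\|f\|_{L^2}+\omega_n(f,h). \tag{5}$$
For $n=0$, this holds with $g_0=0$.

**Lemma 2.** *The round used by COMB at level $\lambda\le1$ is a $(\sum_r\lambda^{-a_r},\kappa)$-probe, with $\kappa$ independent of $\lambda$.*

*Proof.* Fix a type $r$, write $\mathbb E_r$ for expectation given that type, and drop the subscript from $n,\nu,s$. Note that $\lambda=h^{2s}$ and $\lambda^{-a_r}=h^{2\nu-2s}$.

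Each selected point has bounded density. The right inequality in (2) therefore gives
$$\lambda^{-a_r}\mathbb E_r\langle e,Ae\rangle\lesssim\lambda^{-1}\|R_e\|_{L^2(\mathcal X_r)}^2 .$$
Summing over $r$ proves the right inequality in (4).

For the left inequality, put $f_\Psi=R_e\circ\Psi$. If $c$ holds the coefficients of $\Delta_y^n$, then Assumption 1(a) gives
$$\Big\|\sum_ic_i\phi(z_i)\Big\|=\sup_{\|v\|\le1}|\Delta_y^n(R_v\circ\Psi)(x)|\lesssim h^\nu .$$
Apply (2) with this $c$ whenever all $n+1$ points lie in the cube. Also apply it with $c=(1,0,\dots,0)$. Since $1/\tau=h^{2\nu}\le1$, we obtain
$$\mathbb E_r\langle e,Ae\rangle\gtrsim\sum_\Psi\big(\|f_\Psi\|_{L^2}^2+h^{-2\nu}\omega_n(f_\Psi,h)^2\big). \tag{6}$$

Next, apply (5) to $f_\Psi$, extend $g_0$ boundedly to $H^n(\mathbb R^{d_r})$, and discard its frequencies above $1/h$. Since $s\ge n$, the resulting function $g_\Psi$ satisfies
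$$\|f_\Psi-g_\Psi\|_{L^2}+h^s\|g_\Psi\|_{H^s}\lesssim h^n\|f_\Psi\|_{L^2}+\omega_n(f_\Psi,h).$$
Glue these functions with a fixed partition of unity to obtain $g_r$ on $\mathcal X_r$. By $n\ge\nu$ and (6),
$$\|g_r\|_{H^s}^2+\lambda^{-1}\|R_e-g_r\|_{L^2(\mathcal X_r)}^2\lesssim\lambda^{-a_r}\mathbb E_r\langle e,Ae\rangle .$$
Assumption 1(b) provides $v$ with $R_v=(g_r)_r$. Taking $w=e-v$ in the definition of $K_\lambda$ and summing over $r$ completes the proof. ∎

*Proof of Theorem 3.* There are $J=O(1+\log\log(1/\varepsilon))$ stages, so Proposition 1 and Lemma 2 give the loss bound.

Put $x_0=0$ and $x_j=(1+a)^{j-1}$. The expected number of type-$r$ rounds in stage $j$ is at most
$$\lambda_j^{1-a_r}/\lambda_{j-1}\le\varepsilon^{-a_r}2^{(1-a_r)x_j-x_{j-1}} .$$
The exponent of $2$ is at most $1$ for $j=1$, and at most $-a^2x_{j-1}$ for $j\ge2$. The sum over $j$ is thus $O(\varepsilon^{-a_r})$. The total number of rounds is always at most $\sum_jW_j\lambda_j/\lambda_{j-1}$, which is the sum of the left-hand sides over $j$ and $r$. ∎

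## Appendix D: Proofs of Theorems 1 and 2

We use two facts about interpolation. First, if $R_v=R_\psi$ on $Z$, then $P_Zv=P_Z\psi$, so
$$\|P_Z\psi\|\le\|v\|. \tag{7}$$
Second, let $f$ be $C^{k-1}$ on a convex set containing $z_0,\dots,z_{k-1}$. The Kergin polynomial
$$\sum_{i=0}^{k-1}\int_{S_i}D^if\Big(\sum_{l\le i}t_lz_l\Big)(x-z_0,\dots,x-z_{i-1})\,dt \tag{8}$$
interpolates $f$ at these points, where $S_i$ is the standard simplex with volume $1/i!$ (Micchelli, 1980).

**Lemma 3.** *In the setting of Sec. 4.2, put $s=s_r$. For small $h$ with $1/h\in\mathbb N$, there are a vector $\|\psi\|\le1$ and a linear functional $\zeta$ such that:*

- *(i) $R_\psi$ vanishes off $\mathcal X_r$, and $\|R_\psi\|_{C^j}\lesssim h^{s-j}$ for each fixed integer $j\ge0$;*
- *(ii) $\zeta(\psi)\gtrsim h^s$, and $|\zeta(e)|\lesssim\min(\mathcal L(e)^{1/2},h^s\|e\|)$ for all $e$;*
- *(iii) $\|P_Z\psi\|\lesssim h^{s-\min(k-1,\sigma_r)}$ for every batch $Z$ of at most $k$ points.*

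*Proof.* Below, $\{\chi_B\}$ is a smooth partition of unity at scale $h$ with bounded overlap, and $c>0$ is a small constant. We first prove (i), (ii) and the bound $\|P_Z\psi\|\lesssim h^{s-\sigma_r}$.

*No derivative loss.* Fix a nonzero smooth bump $\chi$ in the interior of one chart, and put $F=\chi(x)\cos(x_1/h)$. Its Fourier transform shows that $\|F\|_{H^{\pm s}}\lesssim h^{\mp s}$. By Assumption 1(b), there is $\|\psi\|\le1$ whose residual is $ch^sF$ on $\mathcal X_r$ and zero elsewhere. Set $\zeta(e)=\int R_eF\,dx$. This gives (i) and (ii).

Let $g$ be the sum of the pieces $\chi_BR_\psi$ whose supports meet $Z$. Then $g=R_\psi$ on $Z$, and $\|g\|_{H^j}^2\lesssim|Z|h^{d_r+2s-2j}$ for integers $j\ge0$. Interpolating between integer orders and using Assumption 1(b) and (7) gives
$$\|P_Z\psi\|^2\lesssim|Z|\,h^{d_r}=|Z|\,h^{2(s-\sigma_r)}. \tag{9}$$

*Advection.* By Appendix B, we may take the operator to be $\partial_t$ and the torus to have period $2\pi$. Here $s=m$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, and choose $\|\psi\|\le1$ with $u_\psi=ch^m\chi(t)\cos(x_1/h)$. Set
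$$\zeta(e)=\int\partial_tu_e\,\chi'(t)\cos(x_1/h)=-\int u_e\,\chi''(t)\cos(x_1/h).$$
The last test function has $H^{-m}$ norm $O(h^m)$, so (i) and (ii) hold.

Consider one of the $O(k)$ pieces $f_B=\chi_BR_\psi$ whose support meets $Z$. Among $k+1$ nearby disjoint time intervals of length $h$, one contains no time coordinate of a point of $Z$. Let $\vartheta_B$ be a rescaled bump of integral one in that interval, and define
$$u_B(x,t)=\int_0^t\Big(f_B(x,t')-\vartheta_B(t')\int_0^1f_B(x,t'')\,dt''\Big)dt' .$$
This function is supported in a box of side $O(h)$, and its derivatives of order $j$ are $O(h^{m+1-j})$. Hence $\|u_B\|_{H^m}\lesssim h^{1+d/2}=h^{s-\sigma_{\rm p}}$. The sum of the $u_B$ vanishes at $t=0$, and its time derivative equals $R_\psi$ at the PDE points of $Z$. Now apply (7).

*Both cases.* Apply (8) to $R_\psi$ in each chart of $\mathcal X_r$, and glue with a fixed partition of unity. This gives an interpolant on $Z$ whose $H^s$ norm is $O(\|R_\psi\|_{C^{k-1}})$. Assumption 1(b) and (7) then yield $\|P_Z\psi\|\lesssim h^{s-k+1}$. The smaller of the two bounds is (iii). ∎

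Now start any rule at $e_0=\psi$, and put $S=\mathbb E\sum_i\langle\psi,A_i\psi\rangle$. Lemma 1 with $w=\psi$ gives $\mathbb E\|e_{\rm final}-\psi\|^2\le S$. By (ii),
$$\mathbb E|\zeta(e_{\rm final})|\ge\zeta(\psi)-Ch^s\sqrt S .$$
Hence there is a constant $c_0>0$ such that
$$S\le c_0\quad\Longrightarrow\quad\mathbb E\,\mathcal L(e_{\rm final})\gtrsim h^{2s}. \tag{10}$$

*Proof of Theorem 1.* A batch without type-$r$ points has $P_Z\psi=0$. By (1) and (iii), $S\lesssim Th^{2sa_r}$. Take $h^{2s}$ comparable to a small multiple of $T^{-1/a_r}$, and apply (10). ∎

*Remark 1.* The constant in (9) does not depend on $|Z|$. Without derivative loss, any rule using at most $T$ points in total, counted with repetition, therefore has worst-case loss $\gtrsim T^{-2s_r/d_r}$.

*Proof of Theorem 2.* Let $Z_r=Z\cap\mathcal X_r$. In ambient coordinates, the polynomial
$$\sum_{z\in Z_r}R_\psi(z)\prod_{z'\in Z_r\setminus\{z\}}\frac{(x-z')\cdot(z-z')}{|z-z'|^2}$$
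interpolates $R_\psi$ on $Z_r$. Assumption 1(b) and (7) give
$$\|P_Z\psi\|^2\lesssim h^{2s}\sum_{z\in Z_r}\prod_{z'\in Z_r\setminus\{z\}}|z-z'|^{-2}.$$
In case (a), this yields $S\lesssim Th^{2s}$.

In case (b), some pair in $Z_r$ is closer than $h^s$ with conditional probability $O(h^{sd_r})=O(h^{2s})$. On that event we use $\|P_Z\psi\|\le1$. Otherwise we condition on $z$ and integrate the other points separately, using
$$\int_{z'\in\mathcal X_r,\ |z-z'|\ge h^s}|z-z'|^{-2}d\mu(z')\lesssim\log(1/h).$$
This yields $S\lesssim Th^{2s}\log^{k-1}(1/h)$.

In case (c), the right inequality in (2) gives $S\lesssim Th^{2s}$. In each case, choose $h$ so that the bound on $S$ is a small constant, and apply (10). ∎

## Appendix E: Proof of Theorem 4

In the proof of (a), constants depend only on $d,\gamma,\eta$. We use two classical formulas.

First, the eigenvalue $\xi_{n,\ell}\le1$ of $(x\cdot x')^n$ vanishes unless $n\ge\ell$ and $n\equiv\ell\pmod 2$. In that case (Azevedo & Menegatto, 2014),
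$$\frac{\xi_{n,\ell+2}}{\xi_{n,\ell}}=\frac{n-\ell}{n+\ell+d+1}. \tag{11}$$
In particular, $\xi_\ell=\sum_nb_n\xi_{n,\ell}$ is nonincreasing along each parity class. Our normalization gives $\sum_nb_n\le1$.

Second, the normalized Gegenbauer polynomial of degree $\ell$, evaluated at $\cos\alpha$, equals $\mathbb Ee^{\mathrm iJ_\ell\alpha}$. Here $J_\ell$ takes values in $\{-\ell,-\ell+2,\dots,\ell\}$, and (Szegő, 1975, Sec. 4.9)
$$\Pr(J_\ell=\ell-2i)\asymp\frac{((i+1)(\ell-i+1))^{(d-3)/2}}{(\ell+1)^{d-2}}. \tag{12}$$

Place points $z_i$ at angles $\alpha_i$ on a uniformly rotated great circle, and put $p(j)=\sum_ic_ie^{\mathrm ij\alpha_i}$. Let $R_{e,\ell}$ be the degree-$\ell$ part of $R_e$. The addition formula and Schur orthogonality give
$$\Big\|\sum_ic_i\phi(z_i)\Big\|^2=\sum_\ell N_\ell\rho_\ell\,\mathbb E|p(J_\ell)|^2,\qquad\mathbb E\Big|\sum_ic_iR_e(z_i)\Big|^2=\sum_\ell\|R_{e,\ell}\|_{L^2}^2\,\mathbb E|p(J_\ell)|^2. \tag{13}$$

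The first lemma shows that the spectrum cannot drop abruptly at a high degree.

**Lemma 4.** *There is $C_0\ge1$ with the following property. Suppose that $x\ge\varepsilon$, $\rho_L\le x$ and $C_0\Lambda\le L\le2+1/\varepsilon$. Then every degree $\ell=(1-\delta)L\le L$ with the parity of $L$ satisfies $\rho_\ell\le2xe^{C_0\Lambda\delta}$.*

*Proof.* Put $y=x/g_L$, so that $y\ge\xi_L$ and $y\ge e^{-C_1\Lambda}$. Since $g_\ell\le g_L$, it suffices to show $\xi_\ell\le2ye^{C_0\Lambda\delta}$. Fix a small constant $\delta_0\le1/2$. For $\delta\ge\delta_0$, the claim follows from $\xi_\ell\le1$ once $C_0\ge C_1/\delta_0$.

Let $\delta<\delta_0$, and consider $n$ with the parity of $L$. If $n<2L$, the ratio (11) at degree $i$ is at most $1-i/(2L)$. Thus $\xi_{n,\ell}\le e^{-cL}\le y$ when $C_0$ is large.

If $n\ge2L$, then $\log(\xi_{n,i}/\xi_{n,i+2})\asymp(i+1)/n$ for $i<L$ of this parity. Summing over $\ell\le i<L$, and separately over all $i<L$, gives
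$$\log(\xi_{n,\ell}/\xi_{n,L})\lesssim\delta L^2/n\lesssim\delta\log(1/\xi_{n,L}).$$
Hence $\xi_{n,\ell}\le\xi_{n,L}^{1-C_2\delta}$. Choose $\delta_0\le1/(2C_2)$. Summing against $b_n$ and applying Jensen's inequality yields
$$\xi_\ell\le y+y^{1-C_2\delta}\le2ye^{C_1C_2\Lambda\delta}.\qquad∎$$

**Lemma 5.** *Fix $x\ge\varepsilon$ and a parity. Let $L$ be the least degree of that parity such that $\rho_\ell\le x$ for all $\ell\ge L$ of that parity. There is a random $p$, with $O(\Lambda\log(2\Lambda))$ terms and $\sum_i|c_i|\le1$, such that:*

- *(i) every realization satisfies $\|\sum_ic_i\phi(z_i)\|^2\lesssim xD(\varepsilon)$;*
- *(ii) $\mathbb E|p(J_\ell)|^2\gtrsim\Lambda^{-C}$ for all $\ell\ge L$ of that parity, where the expectation includes $p$.*

*Proof.* Since $N_\ell\rho_\ell\le1$ and $N_\ell\ge\ell+1$, we have $L\le2+1/\varepsilon$. Each $p$ below has $|p|\le1$ and vanishes on the opposite parity. By (13) and the bound $\sum_\ell N_\ell\min(\rho_\ell,x)\le xD(\varepsilon)$, claim (i) follows once we show
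$$\rho_\ell\max_{|j|\le\ell}|p(j)|^2\lesssim x\qquad\text{for }\ell<L\text{ of the chosen parity}. \tag{14}$$

*Small $L$.* If $L=0$, take $p(j)=\mathbf 1\{j\text{ even}\}$, which uses two antipodal points. If $1\le L<C_0\Lambda$, take the alternating average over a regular $2L$-gon, so that $p(j)=\mathbf 1\{j\equiv L\bmod 2L\}$. The left side of (14) is then zero.

For (ii), if $\ell\le4L$, then (12) gives $\Pr(J_\ell=L)\gtrsim L^{-C}$. If $\ell>4L$, there are $\gtrsim\ell/L$ values $|j|\le\ell/2$ with $p(j)=1$, each of probability $\gtrsim1/\ell$.

*Large $L$.* Let $L\ge\Lambda'=C_0\Lambda$. Following the product construction of Ingham (1934), set
$$\Phi(u)=\prod_{i\ge0:\ 2^i\le\Lambda'}\Big(2^{-i-5}\sum_{l=0}^{2^{i+5}-1}e^{\mathrm ilu}\Big)^{\lceil\Lambda'2^{-i}\rceil}.$$
Its coefficients are nonnegative and sum to one, and its degree is $M=O(\Lambda\log(2\Lambda))$. Thus $|\Phi(u)|\ge1/2$ for $|u|\le1/(2M)$. For $2^{-i-1}<|u|\le2^{-i}$, the $i$th bracket has modulus at most $\pi/16<1/e$. Consequently
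$$|\Phi(u)|\le e^{1-\Lambda'|u|}\qquad\text{for }|u|\le1 .$$

Draw $\alpha$ uniformly from $(0,1/(2L)]$, and put
$$p(j)=\Phi(\alpha j-\tfrac12)\,\mathbf 1\{j\equiv L\bmod2\}.$$
This has at most $2(M+1)$ terms. If $|j|\le(1-\delta)L$, then $|\alpha j-\frac12|\in[\delta/2,1]$, so $|p(j)|^2\le e^{2-\Lambda'\delta}$. Lemma 4 now gives (14).

For (ii), formula (12) gives $J_\ell\ge(1-\frac1{2M})\ell$ with probability $\gtrsim M^{-(d-1)/2}$. Given such a value, $\alpha J_\ell$ is uniform on an interval $(0,b]$ with $b\ge\frac12-\frac1{4M}$. With probability $\gtrsim1/M$, it therefore lies in $[\frac12-\frac1{2M},\frac12-\frac1{4M}]+2\pi\mathbb Z$. On that event $|p(J_\ell)|\ge1/2$. ∎

*Proof of (a).* Write $D=D(\varepsilon)$ and $\Gamma=\Gamma(\varepsilon)$, and fix $\lambda\in[\varepsilon,1]$. Choose a parity and a value $x\in\{\lambda,2\lambda,4\lambda,\dots\}\cap(0,2)$ uniformly. There are $O(\Lambda)$ choices. Perform a standard round on the points of Lemma 5, with $1/\tau=\lambda\Gamma D$.

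For a degree $\ell$, let $x_\ell$ be the least such value that bounds $\rho_\ell,\rho_{\ell+2},\dots$ from above. If one of these eigenvalues exceeds $\lambda\ge\varepsilon$, then it is at most $\Gamma\xi_\ell\le\Gamma\rho_\ell$. Hence $x_\ell\le2\Gamma(\rho_\ell+\lambda)$.

Apply (2), (13) and Lemma 5. For each $\ell$, keep only the contribution of the choice $x_\ell$ with the parity of $\ell$. This gives
$$\mathbb E\langle e,Ae\rangle\gtrsim\frac1{\Lambda^C\Gamma D}\sum_\ell\frac{\|R_{e,\ell}\|_{L^2}^2}{\rho_\ell+\lambda}=\frac{K_\lambda(e)}{\Lambda^C\Gamma D}.$$
Each point is uniform on the sphere, so (2) also gives $\mathbb E\langle e,Ae\rangle\le k\mathcal L(e)/(\lambda\Gamma D)$. The round is thus a $(\Gamma D,\kappa)$-probe with $\kappa=C\Lambda^C$.

Use Proposition 1 with levels increasing by the factor $B=(4\kappa^2)^{2/\eta}$, truncated at $1$. There are $J=\lceil\Lambda/\log B\rceil$ stages and at most $JB\Gamma D$ rounds. The expected loss is at most $8\kappa^2\varepsilon^{1-\eta/2}\|e_0\|^2\lesssim\varepsilon^{1-\eta}\|e_0\|^2$. ∎

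*Proof of (b).* Let $f$ be a rescaling of $\tanh$ or $\tanh'$, with normalized Hermite coefficients $\hat f_n$. Since $f$ is bounded and analytic in a strip, Cauchy's estimate gives, for a standard Gaussian $X$,
$$\frac{n!}{(n-j)!}\hat f_n^2\le\mathbb Ef^{(j)}(X)^2\le C^{j+1}j!^2 .$$
Taking $j$ to be a small multiple of $\sqrt n$ yields $\hat f_n^2\lesssim e^{-c\sqrt n}$.

The NTK is built from the series $\sum_n\hat f_n^2t^n$ by finitely many positive combinations, products and compositions with normalized series (Jacot et al., 2018). These operations preserve coefficient tails of the form $O(e^{-n^c})$, possibly with a smaller $c$. For a composition, view the normalized series as probability generating functions and use
$$\Pr(X_1+\dots+X_N>n)\le\Pr(N>\sqrt n)+\sqrt n\,\Pr(X_1>\sqrt n).$$
Hence $N_\ell\xi_\ell\le\sum_{n\ge\ell}b_n\lesssim e^{-\ell^c}$. The trace is therefore finite, and $D(\varepsilon)$ and $\Gamma(\varepsilon)$ are $O(\Lambda^C)$. Apply (a) with $\eta=1/2$ and a small multiple of $\varepsilon^2$ in place of $\varepsilon$. ∎

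*Proof of (c).* Put $\ell=\lfloor\Lambda/(2c_2)\rfloor$, so that $\rho_\ell>4\varepsilon$ for small $\varepsilon$. Let $\psi$ be a unit eigenvector of $\Sigma$ with residual $b\operatorname{Re}(x_1+\mathrm ix_2)^\ell$, where $b>0$. The addition formula gives $b^2\le N_\ell\rho_\ell$.

For $k\le\ell$, the polynomial (8), formed in the unit ball, has degree less than $k$. On the sphere it is bounded by
$$b\sum_{i<k}(2\ell)^i/i!\le b(2e\ell/k)^k .$$
All eigenvalues of degree less than $k$ are at least $e^{-c_2k}$. By (7),
$$\|P_Z\psi\|^2\le N_\ell e^{-c_1\ell}(2e\ell/k)^{2k}e^{c_2k}\le e^{-c_1\ell/2},$$
provided that $k/\ell$ is below a small constant and $\ell$ is large.

If $T\le e^{c_1\ell/2}/4$, then Lemma 1 with $w=e_0=\psi$ gives $\|e_{\rm final}-\psi\|\le1/2$. It follows that $\mathcal L(e_{\rm final})\ge\rho_\ell\langle e_{\rm final},\psi\rangle^2\ge\rho_\ell/4>\varepsilon$. ∎
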